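# First-order affine scaling can miss every stationary point of a standard quadratic program, at any step fraction

Claude

*Autonomous unpublished manuscript*

**Abstract** Tseng, Bomze and Schachinger proved that their first-order interior-point method has convergent iterates on quadratic programs when the scaling exponent satisfies $\gamma<1$, the level set is bounded, and the trial stepsizes are bounded away from zero. They left open the affine-scaling case $\gamma=1$. We settle it in the negative. Let the trial step cover a fixed fraction $\lambda\in(0,1)$ of the distance to the boundary. For every $\lambda$ and all Armijo parameters, we construct a quadratic program on a simplex for which the method with $\gamma=1$ fails from all starting points near the barycenter. The iterates do not converge, and the objective values increase to a limit below the value of every stationary point. The dimension depends on the parameters and is not estimated. For every $\gamma\ge1$ and every Armijo constant below $1/3$, four variables and a suitable starting point suffice to make all cluster points nonstationary. In all examples the stepsizes are unbounded, as the theorem for $\gamma<1$ permits.

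**Keywords** Affine scaling · Interior-point method · Standard quadratic program · Nonconvergence · Periodic orbit

**Mathematics Subject Classification** 65K05 · 90C20 · 90C26 · 90C51

## 1 Introduction

We study the problem

$$\max_{\mathbf x\in\Lambda} f(\mathbf x),\qquad \Lambda=\{\mathbf x\in\mathbb R^n\mid \mathbf e^\top\mathbf x=1,\ \mathbf x\ge\mathbf 0\},\tag{1}$$

where $f$ is quadratic and $\mathbf e$ is the vector of ones. Write $\mathbf g=\nabla f(\mathbf x)$. A point $\mathbf x\in\Lambda$ is *stationary* if $g_j\le\mathbf x^\top\mathbf g$ for all $j$; equality then holds whenever $x_j>0$. On (1), the method of Tseng, Bomze and Schachinger [15] starts in the relative interior $\operatorname{ri}\Lambda$ and iterates

$$\mathbf x^{k+1}=\mathbf x^k+\alpha^k\mathbf d(\mathbf x^k),\qquad d_j(\mathbf x)=x_j^{2\gamma}\left(g_j-\frac{\sum_i x_i^{2\gamma}g_i}{\sum_i x_i^{2\gamma}}\right).\tag{2}$$

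The exponent $\gamma=1/2$ gives the replicator direction, and $\gamma=1$ gives the first-order affine-scaling direction of Dikin [6]. Multiplying the linear part of $f$ by $\mathbf e^\top\mathbf x$ changes neither (1) nor (2). Hence all our examples can be written as standard quadratic programs, with $f$ homogeneous.

Suppose $\alpha^k$ is found by Armijo backtracking from strictly feasible trial stepsizes $\alpha_0^k$ with $\inf_k\alpha_0^k>0$. By [15, Theorem 2], the objective values converge at a polynomial rate for every $\gamma>0$. If $\gamma<1$, the iterates converge as well, and their limit is stationary because the simplex is primal nondegenerate. The discussion after that theorem asks whether the iterates converge when $\gamma=1$.

The linear theory suggests a positive answer. For linear programs the affine-scaling iterates converge [16], and their limit is optimal if each step covers a fixed fraction $\lambda\le2/3$ of the distance to the boundary [17]. Above $2/3$ the dual estimates may oscillate [9]. Mascarenhas [11] obtained a nonoptimal limit with $\lambda=0.999$, which Terlaky and Tsuchiya [14] lowered to about $0.91$. Those examples use a degenerate vertex and long steps. Vanderbei [18] obtained failure with short steps, but with infinitely many constraints.

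For concave or convex $f$, cluster points are stationary under nondegeneracy and suitable stepsize rules [8,12,15]. Convergence of related Hessian-barrier and Bregman methods is studied in [2,4,5]. Counterexamples for Bregman methods have been built from specially designed kernels [1] or smooth nonquadratic objectives [7].

We show that the restriction $\gamma<1$ cannot be relaxed, even on the simplex and however small $\lambda$ is. Theorem 1 gives four-variable examples for all $\gamma\ge1$, from specially chosen starting points. Our main result, Theorem 2, shows for $\gamma=1$ that failure can occur on a whole neighborhood of the barycenter, and that $\lim_k f(\mathbf x^k)$ need not even be a stationary value. It covers the Armijo rule, the limited maximization rule, and the stepsize rule and starting point used in the experiments of [15, Sect. 6].

The four-variable examples use a two-cycle in the ratios of the vanishing coordinates, an idea from [9,11]. The main difficulty is to obtain a cycle that attracts. We add coordinates that barely influence the others directly but determine the distance to the boundary. The stepsize rule then acts as a feedback controller. Stabilizing a periodic orbit by feedback [13], approximating a controller by stable filters [3], and interpolating by invertible elements of an algebra of stable systems [19] are ideas from control theory. What is new here is that the affine-scaling iteration on a quadratic program can implement such a controller by itself.

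## 2 Stepsize rules and stationary values

Fix $\lambda,\sigma,\beta\in(0,1)$. For $\mathbf x\in\operatorname{ri}\Lambda$ with $\mathbf d=\mathbf d(\mathbf x)\ne\mathbf 0$, define

$$\alpha_\lambda(\mathbf x)=\frac{\lambda}{\max_j(-d_j/x_j)},\qquad v_j=-\alpha_\lambda(\mathbf x)\frac{d_j}{x_j}.\tag{3}$$

The *full step* leads to the point $\mathbf x^+$ with $x_j^+=x_j(1-v_j)$. An index with $v_j=\lambda$ is called *blocking*. We have $\mathbf g^\top\mathbf d=\sum_jd_j^2/x_j^{2\gamma}>0$ by [15, Lemma 1], so we may define the *ascent ratio*

$$\theta(\mathbf x)=\frac{f(\mathbf x^+)-f(\mathbf x)}{\mathbf g^\top(\mathbf x^+-\mathbf x)}.\tag{4}$$

The Armijo rule takes the largest $\alpha\in\{\alpha_0^k,\alpha_0^k\beta,\alpha_0^k\beta^2,\dots\}$ for which $f$ increases by at least $\sigma\alpha\,\mathbf g^\top\mathbf d$. We consider three rules.

- **(R1)** The Armijo rule with $\alpha_0^k=\alpha_\lambda(\mathbf x^k)$.
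- **(R2)** Maximization of $f(\mathbf x^k+\alpha\mathbf d(\mathbf x^k))$ over $0\le\alpha\le\alpha_\lambda(\mathbf x^k)$.
- **(R3)** The Armijo rule with $\alpha_0^k=\min\{\alpha_\lambda(\mathbf x^k),\max\{10^{-5},\alpha^{k-1}/\beta^2\}\}$ and $\alpha^{-1}=\infty$.

The implementation in [15] is (R3) with $\lambda=0.95$, $\sigma=0.1$, $\beta=0.5$ and $\mathbf x^0=\mathbf e/n$.

**Lemma 1** *Let $\{\mathbf x^k\}$ be generated by full steps.*

(a) *If $\theta(\mathbf x^k)\ge\sigma$ for all $k$, then (R1) generates the same sequence. So does (R3) if also $\alpha_\lambda(\mathbf x^{k+1})\le\alpha_\lambda(\mathbf x^k)/\beta^2$ for all $k$.*

(b) *If $\theta(\mathbf x^k)>1/2$ for all $k$, then (R2) generates the same sequence.*

*Proof* Part (a) follows from the definitions by induction. For (b), the derivative of $\alpha\mapsto f(\mathbf x+\alpha\mathbf d)$ is affine. It equals $\mathbf g^\top\mathbf d>0$ at $0$ and $(2\theta-1)\mathbf g^\top\mathbf d>0$ at $\alpha_\lambda(\mathbf x)$. □

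**Lemma 2** *Let $f(\mathbf x)=\sum_{j\in\mathcal V}x_j\ell_j(\mathbf x)$, where each $\ell_j$ is an affine function of the coordinates outside $\mathcal V$. If $\max_{j\in\mathcal V}\ell_j>0$ throughout $\Lambda$, then $f>0$ at every stationary point.*

*Proof* Let $\mathbf x$ be stationary. Then $\mathbf x^\top\mathbf g\ge\max_j\ell_j(\mathbf x)>0$. If $x_j=0$ for all $j\in\mathcal V$, then $g_j=0$ for all $j\notin\mathcal V$, which gives the contradiction $\mathbf x^\top\mathbf g=0$. Hence $f(\mathbf x)=(\mathbf x^\top\mathbf g)\sum_{j\in\mathcal V}x_j>0$. □

## 3 Nonconvergence in four variables

In this section $n=4$ and

$$f(\mathbf x)=-(x_1-x_2)(x_3-x_4)-\delta(x_3+x_4).\tag{5}$$

**Theorem 1** *Let $\lambda,\sigma,\beta\in(0,1)$, and apply the method (2) with rule (R1) to (5).*

(a) *If $\gamma\ge1$ and $\sigma<1/3$, there exist $\delta$ and $\mathbf x^0\in\operatorname{ri}\Lambda$ such that $\{\mathbf x^k\}$ does not converge and has no stationary cluster point.*

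(b) *If $\gamma>1$, then for every $\sigma$ there exist $\delta$ and $\mathbf x^0\in\operatorname{ri}\Lambda$ such that $\{\mathbf x^k\}$ does not converge.*

*In both cases $\alpha^k=\alpha_0^k\to\infty$.*

*Proof* Exchanging $x_1$ with $x_2$ and $x_3$ with $x_4$ preserves $f$. We study a full step followed by this exchange, and mark the result by a prime. Put

$$y=x_1-x_2,\qquad m(y)=4\left[\left(\tfrac{1+y}2\right)^{-2\gamma}+\left(\tfrac{1-y}2\right)^{-2\gamma}\right]^{-1}.$$

If $x_3,x_4=O(z)$ with $z\to0$, and $y$ stays in a compact subset of $(-1,1)$, then (2) gives

$$\begin{aligned}d_{1,2}&=\mp\tfrac12\big(m(y)+O(z)\big)(x_3-x_4)+O(z^{2\gamma}),\\ d_{3,4}&=-x_{3,4}^{2\gamma}\big(\delta\pm y+O(z)\big).\end{aligned}\tag{6}$$

At a point with $x_3=x_4=0$ the gradient is $(0,0,-\delta-y,-\delta+y)$. Such a point is nonstationary if $|y|>\delta$.

*Case $\gamma=1$.* Use the coordinates $z=x_3$, $\tau=x_4/x_3$ and $y$. The quantities $-d_j/(zx_j)$ are rational functions that extend smoothly to $z=0$, where they equal

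$$\frac{m(y)(1-\tau)}{1+y},\qquad-\frac{m(y)(1-\tau)}{1-y},\qquad\delta+y,\qquad\tau(\delta-y).$$

Wherever $3$ is the only blocking index, the map $(z,\tau,y)\mapsto(z',\tau',y')$ and the ratio $z'/z$ therefore extend smoothly to $z=0$. There,

$$\frac{z'}z=\tau\Big(1-\lambda\tau\frac{\delta-y}{\delta+y}\Big),\qquad \tau'=(1-\lambda)\frac z{z'},\qquad y'=-y+\frac{\lambda m(y)(1-\tau)}{\delta+y}.\tag{7}$$

Given $\phi\in(-1,0)$, the intermediate value theorem provides $\bar\tau,\bar y\in(0,1)$ with

$$\bar\tau^2(1-\lambda\phi\bar\tau)=1-\lambda,\qquad4\bar y^2=\lambda(1-\bar\tau)(1-\phi)m(\bar y).\tag{8}$$

Set $\delta=\bar y(1+\phi)/(1-\phi)$, so that $\delta-\bar y=\phi(\delta+\bar y)$ and $2\bar y=(1-\phi)(\delta+\bar y)$. Then $(0,\bar\tau,\bar y)$ is a fixed point, at which $z'/z=\rho:=(1-\lambda)/\bar\tau$.

We have $\rho^2=(1-\lambda)(1-\lambda\phi\bar\tau)<1$, and hence $1-\bar\tau<\lambda$. Since $m\le1/2$, (8) gives $2\bar y<\lambda$. At the fixed point, $v_1=2\bar y/(1+\bar y)<\lambda$ and $v_2,v_4<0$. Thus $3$ is indeed the only blocking index nearby.

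Using $-f=z[\delta+y+\tau(\delta-y)]$, we find that the ascent ratio tends at the fixed point to

$$\frac{(1-\rho)(1+\phi\bar\tau)}{\lambda(1+\phi^2\bar\tau^2)+(1-\phi)(1-\bar\tau)}.\tag{9}$$

As $\phi\uparrow0$, this tends to $1/(2+\sqrt{1-\lambda})>1/3$. Fix $\phi<0$ for which (9) exceeds $\sigma$.

We use the strong stable manifold theorem [10, Sect. 5], which requires neither invertibility nor hyperbolicity. It states that a fixed point of a smooth map lies on a local $C^1$ manifold of orbits that stay nearby and converge to it, and that this manifold is tangent to the sum of the generalized eigenspaces for eigenvalues of modulus less than one.

Here $dz$ is a left eigenvector with eigenvalue $\rho\in(0,1)$, so it does not vanish on that tangent space. The manifold therefore contains points with $z>0$ arbitrarily near the fixed point. Start at one of them. By Lemma 1, (R1) takes full steps, and these have order $1/z\to\infty$. The two cluster points have $x_3=x_4=0$ and $y=\pm\bar y$. They are nonstationary because $\bar y>\delta$.

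*Case $\gamma>1$.* Let $\delta>0$, and now put $z=(x_3+x_4)/2$, $x_3-x_4=wz^\gamma$ and $\alpha_\lambda=tz^{-\gamma}$. Let $(y,w)$ range over a compact subset of $(0,1)\times(0,\infty)$, and let $z\to0$. Then $x_{3,4}=z(1+o(1))$. By (6), the blocking index is $1$, and uniformly

$$\begin{aligned}t&=\frac{\lambda(1+y)}{m(y)w}+o(1),& y'&=\lambda-(1-\lambda)y+o(1),\\ w'&=-w+2ty+o(1),& z'&=z-tz^\gamma(\delta+o(1)).\end{aligned}\tag{10}$$

The limiting map of $(y,w)$ has the fixed point

$$\bar y=\frac{\lambda}{2-\lambda},\qquad\bar w=\sqrt{\frac{\lambda\bar y(1+\bar y)}{m(\bar y)}}.$$

It contracts in $y$, and $\partial w'/\partial w=-3$ at the fixed point. Since $-f=wyz^\gamma+2\delta z$,

$$\theta=\frac{wy-w'y'+2t\delta^2}{t\,(m(y)w^2+2y^2+2\delta^2)}+o(1).$$

At the fixed point this tends to $\delta^2/(\delta^2+2\bar y^2)$. Choose $\delta$ so that this limit exceeds $\sigma$. If $\sigma<1/3$, we can also require $\delta<\bar y$.

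Consider the box $|w-\bar w|\le\eta$, $|y-\bar y|\le\eta'$, $0<z\le\eta''$, with $\eta,\eta',\eta''$ chosen sufficiently small in that order. On the box we have $\theta>\sigma$, $|y'-\bar y|\le\eta'$, and $0<z'\le z-cz^\gamma$ for some $c>0$. Moreover, $w'>\bar w+\eta$ on the face $w=\bar w-\eta$, and $w'<\bar w-\eta$ on the face $w=\bar w+\eta$.

Consequently, every path in the box joining these two faces has a subpath whose image is again such a path. Iterating gives nested compact parameter intervals, and hence an orbit that never leaves the box. Along it $z\to0$, so $\alpha_\lambda\to\infty$, and (R1) takes full steps. In the original coordinates, $x_1-x_2$ alternates between neighborhoods of $\bar y$ and $-\bar y$. When $\delta<\bar y$ we take $\eta'<\bar y-\delta$, and then no cluster point is stationary. □

*Remark 1* Four variables also suffice for the implementation in [15] with $\gamma=1$. For $\lambda=0.95$, take $\bar\tau=0.19$, so that (8) gives $\phi\approx-2.133$. Then $\rho=5/19$, $\bar y<0.55$ and $v_1<0.71$, while (9) is approximately $0.120>0.1$. The stepsize grows by a factor close to $1/\rho=3.8<4$, so the proof applies to (R3). Here $\delta<0$, and Lemma 2 shows that the limiting objective value $0$ is not a stationary value.

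## 4 A model iteration

From now on $\gamma=1$. We first describe an idealized iteration in which one variable can act on another without any reaction. Section 5 approximates it by (2).

The *core* of the model has two variables and a stepsize $t>0$:

$$y^+=y-ty^2w,\qquad w^+=w-tb(y-1).\tag{11}$$

We identify $6$-periodic sequences with vectors in $\mathbb R^6$ and multiply them componentwise. A *profile* is a positive $6$-periodic sequence $\xi$. For a profile, put

$$v_k=1-\frac{\xi_{k+1}}{\xi_k},\qquad p_k=1-2v_k,\qquad\pi=\prod_{k=0}^5p_k,\qquad\Sigma_k(\xi)=\frac{\xi_k-\xi_{k+1}}{\xi_k^2}.\tag{12}$$

Call $\xi$ *tame* if it is nonconstant and $v_k<\min\{\lambda,1/2\}$ for all $k$. We have

$$0<1-2v\le(1-v)^2\quad\text{for }v<1/2,\text{ with equality only at }v=0.\tag{13}$$

Hence $0<\pi<1$ for tame profiles. The derivative of $\Sigma_k$ in a direction $h$ is $(p_kh_k-h_{k+1})/\xi_k^2$. Since $\pi\ne1$, the map $\Sigma$ is a local diffeomorphism at every tame profile.

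**Lemma 3** *For every $\eta>0$ there exist $b,\kappa>0$ and a $6$-periodic solution $(\bar y_k,\bar w_k,\bar t_k)$ of (11) with the following properties.*

(a) *The numbers $\bar y_0,\dots,\bar y_5$ are distinct, $(-1)^k(\bar y_k-1)>0$, and $|\bar t_k-1|<\eta$.*

(b) *Let $A_k$ and $B_k$ be the derivatives of (11) at time $k$ with respect to $(y,w)$ and $\log t$. Then $A_{k+1}B_k$ and $B_{k+1}$ are linearly independent for all $k$.*

(c) *The profile $\bar y$ is tame, and there are tame profiles $\xi^\pm$ with $\Sigma(\xi^\pm)=\bar t\,(\pm(\bar y-1)-\kappa)$.*

*Proof* For small $a>0$, set $b=2(1+a)^{-2}+2(1-a)^{-2}$. Then (11) has the two-cycle

$$t_k=1,\qquad y_k=1+(-1)^ka,\qquad w_k=2(-1)^ka/y_k^2,$$

and its profile $y$ is tame. Here $B_k=\pm a(2,b)^\top$. With $r=y_{k+1}/y_k$,

$$(A_k-I)(2,b)^\top=-(6-4r+2r^{-2},\ 2b)^\top.$$

This is parallel to $(2,b)^\top$ only if $1+r^{-2}=2r$, that is, only if $r=1$. Thus the two-cycle satisfies (b).

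For small $\kappa>0$, let $\rho=\sqrt{(a-\kappa)/(a+\kappa)}$. The two profiles that alternate between $(1-\rho)/(a-\kappa)$ and $\rho$ times this number are tame and satisfy the equations in (c). Properties (b) and (c) persist for nearby $6$-periodic solutions, the latter because $\Sigma$ is a local diffeomorphism.

It remains to make the $\bar y_k$ distinct. By (b) and the implicit function theorem, any two states $X,X'$ near $(y_0,w_0)$ are joined by two steps of (11) with unique stepsizes near $1$. The intermediate value of $y$ is an analytic function $\psi(X,X')$. It is nonconstant in $X'$, since it varies with the first stepsize. Any three states $X_0,X_2,X_4$ near $(y_0,w_0)$ therefore determine a $6$-periodic solution. Each difference of two of its $y$-values is a nonzero analytic function of $(X_0,X_2,X_4)$, so a generic choice gives (a). □

Fix such a solution. We extend the core by variables $q_1,\dots,q_M$, called *cells*, which obey

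$$q_i^+=q_i-tq_i^2s_i.\tag{14}$$

Every variable has type P or type V. These types will correspond to persistent and vanishing coordinates. The variable $y$ has type P and $w$ has type V. We also write $q_0=y$ and $s_0=w$.

For $i\ge1$, the *input* $s_i$ is an affine function of those variables among $w,q_0,\dots,q_{i-1}$ whose type is opposite to that of $q_i$. Each cell comes with a profile $\xi^i$ satisfying $\Sigma(\xi^i)=\bar t\,\bar s_i$, where $\bar s_i$ is the input evaluated along $\bar w$, $\bar y$ and the earlier profiles.

We call the resulting system a *network*. Together with $(\bar y,\bar w)$, the profiles form a periodic solution with stepsizes $\bar t_k$, the *nominal orbit*. The system becomes autonomous under the analogue of (3),

$$t=\frac{\lambda}{\max_{0\le i\le M}q_is_i}.\tag{15}$$

**Lemma 4** *There is a network with the following properties.*

(a) *Its last six cells, called blockers and labeled $j=0,\dots,5$, occur in no input. The profile of blocker $j$ has $v_j=\lambda$ and $v_k<\lambda$ for $k\not\equiv j \pmod 6$. All other profiles are tame.*

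(b) *Two cells of type V have the inputs $\pm(y-1)-\kappa$ and occur in no input.*

(c) *The nominal orbit is linearly stable under (11), (14), (15): the derivative of the six-step map has spectral radius less than one.*

The proof is in Appendix A. By (a), the maximum in (15) is attained by exactly one cell at each point of the nominal orbit, and it gives $t=\bar t_k$. So the map in (c) is smooth near that orbit.

## 5 Failure near the barycenter

**Theorem 2** *Let $\gamma=1$ and $\lambda,\sigma,\beta\in(0,1)$. There exist $n$, a quadratic function $f$ on $\mathbb R^n$, and a neighborhood of $\mathbf e/n$ in $\Lambda$ such that the following hold for every $\mathbf x^0$ in this neighborhood.*

(a) *Rules (R1), (R2) and (R3) all take the full step at every iteration, and $\alpha^k\to\infty$.*

(b) *The sequence $\{\mathbf x^k\}$ does not converge.*

(c) *The values $f(\mathbf x^k)$ increase to $0$, whereas $f>0$ at every stationary point of (1). In particular, no cluster point is stationary.*

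*Proof* Apply Lemma 3 with $\eta$ so small that $\bar t_{k+1}/\bar t_k<1/\beta$ for all $k$, and take the network of Lemma 4. We represent each model variable by a group of coordinates. Earlier groups are much larger than later ones, which makes the reaction on them small.

*Step 1: the objective.* For a large integer $N$, set

$$\mu_i=N^{M-i}\ \ (0\le i\le M-6),\qquad\mu_i=1\ \ (i>M-6),\qquad\mu=N^4\mu_0,\qquad\varepsilon=\frac{N^{-2}}{\sqrt{2b}}.$$

Then $2b\mu\varepsilon^2=\mu_0$, and $\mu_j/\mu_i\le1/N$ whenever $q_i$ occurs in $s_j$.

Partition the coordinates of a vector $\chi\in\mathbb R^{n_0}$ into groups $0,\dots,M$ of sizes $\mu_i$ and two groups $+,-$ of size $\mu$. Group $i$ has the type of $q_i$, and the groups $\pm$ have type V. Denote the group means by $\bar\chi_i$ and $\bar\chi_\pm$. For $\chi>0$, put

$$z=\frac{\bar\chi_++\bar\chi_-}2,\qquad w=\frac{\bar\chi_+-\bar\chi_-}{2\varepsilon z},\qquad q_i=\begin{cases}\bar\chi_i&\text{for type P},\\ \bar\chi_i/z&\text{for type V},\end{cases}$$

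and $y=q_0$. Define

$$F(\chi)=z\Big[\frac{2\mu}N+\mu_0(y-1)w+\sum_{i=1}^M\mu_iq_is_i\Big].\tag{16}$$

Because each input involves only variables of the opposite type, $F$ is linear in the coordinates of type V, with coefficients affine in those of type P. In particular, $F$ is a quadratic polynomial.

*Step 2: the iteration on the orthant.* Consider

$$\chi_j^+=\chi_j(1-v_j),\qquad v_j=\alpha\chi_j\partial_jF,\qquad\alpha=\frac{\lambda}{\max_j\chi_j\partial_jF}.\tag{17}$$

Define the *normalized state* by dividing all coordinates of type V by $z$, and put $t=\alpha z$. By homogeneity, $t$, the $v_j$ and $z^+/z$ depend only on the normalized state. Thus (17) induces a map $\Phi$ on normalized states.

First let the coordinates within each group be equal, a property that (17) preserves. For a coordinate in group $i$,

$$\partial_jF=s_i+O(1/N)\quad\text{(type V)},\qquad\partial_jF=z\big(s_i+O(1/N)\big)\quad\text{(type P)}.$$

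For a coordinate in group $\pm$ we have $\partial_jF=h\pm\varepsilon h'$, where

$$h=1/N+O(N^{-5}),\qquad h'=b(y-1)+O(1/N).$$

All these error terms are affine functions of the model variables, with coefficients of the indicated order. Since $\bar\chi_\pm=z(1\pm\varepsilon w)$, near the nominal orbit we obtain

$$\begin{aligned}z^+/z&=1-t\big[(1+\varepsilon^2w^2)h+2\varepsilon^2wh'\big]=1-t/N+O(N^{-4}),\\ w^+z^+/z&=w-t\big[2wh+(1+\varepsilon^2w^2)h'\big]=w-tb(y-1)+O(1/N).\end{aligned}$$

In the groups $\pm$ we have $v_j=t/N+O(N^{-2})$, so these groups do not block.

It follows that the restriction of $\Phi$ converges in $C^1$ to the map (11), (14), (15) near the nominal orbit as $N\to\infty$. By Lemma 4(c) and the implicit function theorem, for large $N$ it has a linearly stable $6$-periodic orbit, which tends to the nominal one. Along this orbit, $z^+/z<1$ and $\alpha^+/\alpha<1/\beta^2$.

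The orbit is also stable against unequal coordinates within a group. Consider an infinitesimal perturbation with zero sum inside one group. It changes neither $\nabla F$ nor $\alpha$, because $F$ depends only on group means and each blocker is a single coordinate. It therefore keeps zero sum, and its size relative to the group mean is multiplied at each step by $(1-2v)/(1-v)$.

In every group with more than one coordinate, $v<1/2$ at all steps and $v\ne0$ at some step. By (13), the multiplier over one period is positive and less than $\prod(1-v)$. This product equals $1$ for type P and $\prod(z^+/z)<1$ for type V. Hence the orbit is linearly stable for $\Phi$ itself.

Let $F_2$ be the quadratic part of $F$. Along the orbit, one step changes $z$, $zw$ and the means of type V by $O(z)$, and the means of type P by $O(1)$. So $\alpha F_2(\chi^+-\chi)=O(\mu_0)$. The groups $\pm$ alone give $\sum_jv_j^2\ge\mu t^2/N^2=t^2N^2\mu_0$. We now fix $N$ so large that, along the orbit,

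$$\alpha\,|F_2(\chi^+-\chi)|<\min\{1-\sigma,\tfrac12\}\sum_{j\le n_0}v_j^2.\tag{18}$$

Both sides are continuous functions of the normalized state, $t$ and $(v_j)_{j\le n_0}$.

By linear stability, the six points of the orbit have arbitrarily small compact neighborhoods $\mathcal U_k$ with $\Phi(\mathcal U_k)\subset\operatorname{int}\mathcal U_{k+1}$, indices being taken modulo $6$. Choose them so that (18) and the inequalities $z^+/z<1$, $\alpha^+/\alpha<1/\beta^2$ and $(-1)^k(y-1)>0$ hold on $\mathcal U_k$.

*Step 3: the iteration on the simplex.* Let $\chi^0$ be the point of the periodic orbit at time $0$, scaled so that $z=1$. For $n>n_0$, define

$$\chi_j=n\chi_j^0x_j\quad(j\le n_0),\qquad f(\mathbf x)=-F(\chi).$$

The barycenter corresponds to $\chi^0$. Put $\varphi_j=\chi_j\partial_jF$ for $j\le n_0$, and $\varphi_j=0$ otherwise. Then (2) reads

$$-\frac{d_j}{x_j}=\varphi_j-\frac{x_j}{\|\mathbf x\|^2}\sum_{i\le n_0}x_i\varphi_i.\tag{19}$$

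Suppose that the normalized state lies in some $\mathcal U_k$ and that $z\le2$. Then $x_i=O(1/n)$ and $\varphi_i=O(z)$ for $i\le n_0$, with constants independent of $n$. Also, $x_j/\|\mathbf x\|^2\le1/\|\mathbf x\|\le\sqrt n$ for every $j$. The last term of (19) is therefore $O(z/\sqrt n)$, uniformly in $j$.

Thus the values of $t$ and $v_j$ in a full step differ by $O(1/\sqrt n)$ from those in (17), and no coordinate $j>n_0$ blocks when $n$ is large. By compactness we can fix $n$ and $c>0$ so that every such full step maps $\mathcal U_k$ into $\mathcal U_{k+1}$ and satisfies (18), $z^+\le(1-c)z$ and $\alpha^+\le\alpha/\beta^2$.

If $\mathbf x^0$ is near $\mathbf e/n$, then its normalized state lies in $\mathcal U_0$ and $z\le2$. By induction, the preceding conclusions hold along its entire full-step sequence. Since $\alpha\,\mathbf g^\top(\mathbf x^+-\mathbf x)=\sum_{j\le n}v_j^2$, (18) yields

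$$\theta=1-\frac{\alpha F_2(\chi^+-\chi)}{\sum_{j\le n}v_j^2}>\max\{\sigma,\tfrac12\}.$$

Lemma 1 and $\alpha=t/z\to\infty$ prove (a).

The affine function $y-1$ of $\mathbf x^k$ alternates in sign and stays away from zero. This proves (b).

The values $f(\mathbf x^k)$ increase, and they tend to $0$ by (16). Finally, for coordinates in the two groups from Lemma 4(b), we have $\partial_jF=\pm(y-1)-\kappa$ identically. At every point of $\Lambda$ at least one of these two derivatives is negative. Lemma 2, with $\mathcal V$ the set of coordinates of type V, completes the proof of (c). □

The runs in Theorems 1 and 2 satisfy all hypotheses of [15, Theorem 2], as well as primal nondegeneracy. Hence the iterate convergence in part (b) of that theorem extends to no $\gamma\ge1$, whatever the values of $\lambda$, $\sigma$ and $\beta$.

Our examples depend on these parameters, and in each of them $f$ is constant on a face of positive dimension. They do not address rules with $\sup_k\alpha_0^k<\infty$, an assumption that is made in [15, Theorem 1(c)] but is not enforced by (R1)–(R3).

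## Appendix A

We prove Lemma 4. A *signal* of type P or V is an affine function of the variables of that type in some network whose profiles are all tame. Networks can be merged along their common core, so the signals of each type form a vector space. A signal $s$ has a nominal value $\bar s\in\mathbb R^6$. It is *null* if $\bar s=0$.

**Lemma 5** *Every vector in $\mathbb R^6$ is the nominal value of a signal of each type.*

*Proof* Let $L_P$ and $L_V$ be the two spaces of nominal values. The map $\Psi=\Sigma/\bar t$ is a local diffeomorphism at the tame profile $\bar y$, and $\Psi(\bar y)=\bar w\in L_V$. For $\bar s\in L_V$ near $\bar w$, the tame profile $\Psi^{-1}(\bar s)$ defines a new cell of type P, so it lies in $L_P$. Thus $\dim L_V\le\dim L_P$. The same argument at the profile $\xi^+$ of Lemma 3(c) gives the reverse inequality.

Since the dimensions agree, $\Psi$ maps a relatively open subset of $L_P$ into $L_V$. As $\Psi$ is rational, it maps into $L_V$ every point of $L_P$ at which it is defined. In particular, for all real $\zeta$ different from the $\bar y_k$,

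$$\Psi(\bar y-\zeta)=\left(\frac{\bar y_k-\bar y_{k+1}}{\bar t_k(\bar y_k-\zeta)^2}\right)_{k=0}^5\in L_V.$$

The six components have distinct poles, so they are linearly independent functions of $\zeta$. Therefore $L_V=\mathbb R^6$, and hence $L_P=\mathbb R^6$. □

We next linearize along the nominal orbit. Let $X_k$ and $\nu_k$ be the perturbations of $(y,w)$ and of $\log t$, so that $X_{k+1}=A_kX_k+B_k\nu_k$. Choose periodic row vectors $c_k\ne0$ with $c_kB_{k-1}=0$. By Lemma 3(b), $c_{k+2}A_{k+1}B_k\ne0$. Hence there are periodic row vectors $K_k$ with

$$c_{k+2}A_{k+1}(A_k+B_kK_k)=0.$$

After two steps with $\nu_k=K_kX_k$, the current state satisfies $c_kX_k=c_{k+1}A_kX_k=0$. These two rows are independent, as evaluation on $B_{k-1}$ shows, so the state is zero. We therefore write

$$\nu_k=K_kX_k+u_k$$

and regard $u$ as the input of the linearized network. This is only a change of variable. For $u=0$ the linearized network is block triangular, and it is stable if all its profiles have $|\pi|<1$.

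Consider real sequences indexed by $\mathbb Z$ that vanish at all sufficiently negative times. Let $S$ be the delay, $(Su)_k=u_{k-1}$. Let $E_l$ keep the entries with $k\equiv l\pmod 6$ and set the others to zero. The operators

$$H=\sum_{r\ge0}\sum_{l=0}^5h_{r,l}S^rE_l,\qquad\|H\|=\sum_{r\ge0}\max_l|h_{r,l}|<\infty,$$

form a Banach algebra $\mathcal A$ with identity $I$. We have $SE_l=E_{l+1}S$ and $S\mathcal A=\mathcal AS$. Periodic sequences are regarded as multiplication operators.

The *response* of a signal is the operator that sends $u$ to the perturbation of the signal, starting from rest. The responses $Y,W$ of $y,w$ lie in $S\mathcal A$, and the response $\Gamma$ of $\nu$ lies in $I+S\mathcal A$. If a cell has profile $\xi$ and its input has response $H$, then by (14) its own response $G$ satisfies

$$G=S\big[\,pG+(\Delta\xi)\Gamma-\bar t\xi^2H\,\big],\qquad(\Delta\xi)_k=\xi_{k+1}-\xi_k.\tag{20}$$

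Since $(Sp)^6=\pi S^6$, the operator $I-Sp$ is invertible in $\mathcal A$ when $|\pi|<1$. By induction, all signals have responses in $S\mathcal A$. The term of $G$ that involves $H$ is $-T(\xi)H$, where

$$T(\xi)=(I-Sp)^{-1}S\,\bar t\xi^2=\sum_{k=0}^5\sum_{r\ge1}\bar t_k\xi_k^2\,p_{k+1}\cdots p_{k+r-1}\,S^rE_k.\tag{21}$$

Let $\mathcal N_P$ and $\mathcal N_V$ be the closures in $\mathcal A$ of the spaces of responses of null signals of the two types.

We shall use twice the following consequence of the linear independence of monomials. If a vector-valued Laurent polynomial takes its values in a linear subspace on a nonempty open set, then all its coefficients lie in that subspace.

**Lemma 6** *If $H\in\mathcal N_P\cup\mathcal N_V$, then $S^8\mathcal AH\subset\mathcal N_P\cap\mathcal N_V$.*

*Proof* Let $s^0$ be a null signal of type P with response $H$, and let $\xi$ be tame. By Lemma 5 there is a signal $s$ of type P with $\bar t\bar s=\Sigma(\xi)$. The cells with inputs $s$ and $s+s^0$ both admit the profile $\xi$. Their difference is a null signal of type V with response $T(\xi)H$. By continuity,

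$$T(\xi)H\in\mathcal N_V\qquad\text{for all }H\in\mathcal N_P.\tag{22}$$

We extend (22) to profiles that are not tame. Let $\Omega$ be the set of nonconstant profiles with all $p_k>0$. It is an open convex subset of $\mathbb R^6$ with a ray removed, so it is connected. By (13), $0<\pi<1$ on $\Omega$, so $T$ is real analytic there. Any continuous functional that annihilates $\mathcal N_V$ annihilates $T(\xi)H$ on the open set of tame profiles, and hence on $\Omega$. By the Hahn–Banach theorem, (22) holds on $\Omega$. By continuity it also holds where $p_0=0$ and $p_1,\dots,p_5>0$.

On this last set, $\xi_0=\xi_6=2\xi_1$ and $(\xi_1,\dots,\xi_5)$ ranges over a nonempty open set. Only the terms with $k+r\le6$ survive in (21). Thus $T(\xi)$ is a Laurent polynomial, and the term $(k,r)$ contributes the monomials

$$\xi_k^2\prod_{j\in J}\frac{\xi_{j+1}}{\xi_j},\qquad J\subset\{k+1,\dots,k+r-1\}.$$

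For $l\in\{3,4\}$, consider the monomial $\xi_l^2\xi_1/\xi_{l+1}$. The exponent of $\xi_l$ in a product over $J$ is at most one, so this monomial requires $k=l$. It then requires $J=\{l+1,\dots,5\}$, and hence $r=6-l$. Its coefficient is therefore a positive multiple of $S^{6-l}E_l$.

By (22) and cyclic relabeling of the times, all the operators $S^2E_l$ and $S^3E_l$ map $\mathcal N_P$ into $\mathcal N_V$. The same argument applies with the types exchanged.

Every integer $r\ge8$ is a sum of an even number of terms from $\{2,3\}$, and also of an odd number. Since $S^{r'}E_{l+r}S^rE_l=S^{r+r'}E_l$, composition gives $S^rE_lH\in\mathcal N_P\cap\mathcal N_V$ for all $r\ge8$ and all $l$. The closed span of these operators $S^rE_l$ is $S^8\mathcal A$. □

**Lemma 7** *There is an integer $d\ge1$ such that $S^d\mathcal A\subset\mathcal N_P$.*

*Proof* Let $\mathcal I$ be the set of $H\in\mathcal A$ such that $S^d\mathcal AH\subset\mathcal N_P$ for some $d\ge1$. This is a left ideal, and $SH\in\mathcal I$ implies $H\in\mathcal I$. By Lemma 6 it contains the responses of all null signals. We must show that $I\in\mathcal I$.

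By Lemma 5, choose signals of types P and V whose nominal value is the $i$th unit vector. Let $H_i$ and $H_i'$ be their responses. Modulo $\mathcal I$, a signal of type P with nominal value $\bar s$ has response $\sum_i\bar s_iH_i$, and likewise for type V.

Apply this to a cell of type V with an arbitrary tame profile $\xi$. Multiplying (20) on the left by $E_{k+1}$ gives

$$E_{k+1}\sum_i\xi_iH_i'-SE_k\Big[p_k\sum_i\xi_iH_i'+(\xi_{k+1}-\xi_k)\Gamma-\bar t_k\xi_k^2\sum_i\frac{\xi_i-\xi_{i+1}}{\bar t_i\xi_i^2}H_i\Big]\in\mathcal I.$$

This is a Laurent polynomial in $\xi$. For $i\ne k$, exactly one term contains $\xi_i^{-2}$, and its coefficient is a nonzero multiple of $SE_kH_i$. Hence $E_kH_i\in\mathcal I$ for $i\ne k$.

The constant signal $1$ has response zero, so $\sum_iH_i\in\mathcal I$. Thus $E_kH_k\in\mathcal I$ as well. It follows that every $H_i$ lies in $\mathcal I$, and so $Y\in\mathcal I$. Exchanging the types gives $W\in\mathcal I$.

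The second equation of (11) linearizes to

$$W=S\big[W-b\bar tY-b\bar t(\bar y-1)\Gamma\big].$$

Since $\bar y_k\ne1$ for all $k$, this implies $\Gamma\in\mathcal I$. Finally, $u_k=\nu_k-K_kX_k$ expresses $I$ as a left combination of $\Gamma$, $Y$ and $W$. □

*Proof of Lemma 4* We first define the profile of blocker $j$. Put $v_j=\lambda$. Put $v_{j+1}=1/2$ if $\lambda>1/2$, and $v_{j+1}=0$ otherwise. Let $v_{j+3}=v_{j+4}=v_{j+5}=0$, and determine $v_{j+2}<0$ from $\prod_k(1-v_k)=1$. In all cases $0\le\pi<1$. Give the blocker type V, and use Lemma 5 to choose for it an input $s$ with the required nominal value.

At times $k\equiv j$, rule (15) says that $tqs=\lambda$ for this blocker. Write $\xi$, $G$ and $H$ for its profile, its response and the response of its input. At these times, the perturbation of $\log(tqs)$ is given by the operator

$$U_j=E_j\big(\Gamma+G/\xi_j+H/\bar s_j\big).$$

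Let $U=\sum_jU_j$. Then $U=I+R$ with $R\in S\mathcal A$. We shall modify the inputs of the blockers so that $U$ becomes invertible in $\mathcal A$.

With $d$ from Lemma 7, put

$$U^*=\exp\Big(\sum_{i=1}^{d-1}\frac{(-1)^{i-1}}iR^i\Big),\qquad C=U^*-U.$$

The operator $U^*$ is invertible. The operator $C$ is an entire function of $R$ whose Taylor series has no terms of degree below $d$, so $C\in S^d\mathcal A$.

Adding a null signal with response $Z$ to the input of blocker $j$ preserves the nominal orbit. It changes $U$ by

$$E_j\big(Z/\bar s_j-T(\xi)Z/\xi_j\big).$$

Put $D=\bar t\xi^2$ and consider

$$Z_j=\bar s_jD^{-1}(I-pS)DE_jC\in S^d\mathcal A.$$

Then $E_jZ_j=\bar s_jE_jC$. Since $S(I-pS)=(I-Sp)S$, we also have $T(\xi)Z_j=\bar s_jSDE_jC$, and so $E_jT(\xi)Z_j=0$. The responses $Z_0,\dots,Z_5$ would therefore change $U$ into $U^*$.

By Lemma 7, each $Z_j$ can be approximated arbitrarily well by the response of an actual null signal of type P. The invertible elements of $\mathcal A$ form an open set. We thus obtain a finite network that satisfies (a) and has an invertible $U$. Insert before the blockers two further cells with the profiles $\xi^\pm$ of Lemma 3(c). This gives (b) and leaves $U$ unchanged.

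To prove (c), take any solution of the linearization of (11), (14), (15) that starts at time $0$. Put $u_k=\nu_k-K_kX_k$ for $k\ge0$, and $u_k=0$ for $k<0$. The state is the sum of the response to $u$ and a solution of the stable system with $u=0$.

The linearized rule (15) therefore reads $Uu=\omega$, where $\omega_k=0$ for $k<0$ and $\omega_k\to0$ as $k\to\infty$. Operators in $\mathcal A$ preserve convergence to zero. Hence $u=U^{-1}\omega$ tends to zero, and so does the state. Since this holds for every initial state, the derivative of the six-step map has spectral radius less than one. □
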